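# Necessary Conditions for Forward-Backward Stochastic Control with Random Jumps: Counterexamples and a Short Proof of a Corrected Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine Shi's maximum principle for fully coupled forward-backward stochastic differential equations with jumps (FBSDEJs) and nonconvex control domains. It cannot be proved at full strength, because it is false. Its maximum condition fails in a scalar linear quadratic problem, and a second example shows that no other second-order adjoint process repairs it.

Under the original hypotheses, with the stability assumption read as it is used in the original proof, we give a short proof of unique solvability of the adjoint equation. The same argument gives a corrected maximum condition for perturbations that satisfy explicit compatibility and integrability conditions. This includes the original inequality wherever the change of control leaves the diffusion and jump coefficients unchanged. If the jump intensity is finite, or the jump coefficient is independent of the control and the martingale integrands, the corrected condition holds for every control in partially coupled systems. It does so in fully coupled systems under further solvability, integrability and smallness assumptions.

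## 1. Introduction

### 1.1. Basic Notation

The filtration $\{\mathcal F_t\}$ is the usual augmentation of the one generated by a scalar Brownian motion $W$ and an independent Poisson random measure $N$ on $\mathbf E\times\mathbf R_+$. The characteristic measure $\pi$ is $\sigma$-finite, and $\widetilde N$ is the compensated measure. Fix $T>0$ and put $\mu=dt\otimes d\mathbf P$. Relations between processes hold $\mu$-a.e. Inside integrands and coefficients, càdlàg processes are taken at their left limits.

We write $\mathcal L^2$ for vector-valued $L^2(\pi)$, and $|\cdot|$ for Hilbert space and operator norms. A point of $\mathbb M=\mathbf R^n\times\mathbf R^m\times\mathbf R^m\times\mathcal L^2$ is $\theta=(X,v)$, with $X=(x,y)$ and $v=(z,c)$. On $\mathbb M$, "$C^2$" means $C^2$ on every finite-dimensional affine subspace. The space $\mathcal M^2[\tau,T]$ consists of processes $\Theta=(X,v)$ with $X$ adapted and càdlàg, $v$ predictable, and
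$$\|\Theta\|^2=\mathbb E\Big[\sup_{\tau\le t\le T}|X(t)|^2+\int_\tau^T|v(t)|^2dt\Big]<\infty .$$

Besides Itô calculus and martingale representation, we use one standard result. Forward equations and backward equations with Lipschitz coefficients and square-integrable data have unique square-integrable solutions, which are Lipschitz in the data [3, 14].

For a Borel set $\mathbf E_0$ with $\pi(\mathbf E_0)<\infty$, let $(\tau_j,e_j)_{j\ge1}$ be the successive points of $N$ with marks in $\mathbf E_0$. Put $\tau_0=0$, and $\tau_j=\infty$ for $j\geq1$ if $\pi(\mathbf E_0)=0$. For predictable $\psi$, nonnegative or integrable, the compensation formula reads
$$\mathbb E[\psi(\tau_j,e_j);\tau_j\le T]=\mathbb E\int_{\tau_{j-1}\wedge T}^{\tau_j\wedge T}\int_{\mathbf E_0}\psi(t,e)\,\pi(de)dt. \tag{1.1}$$

Every $\mathcal F_{\tau_j}$-measurable $\xi$ has the form $\psi(\tau_j,e_j)$ on $\{\tau_j\le T\}$, with $\psi$ predictable. It suffices to see this for bounded $\xi$: add the jump integrand of the martingale $\mathbb E[\xi|\mathcal F_t]$ to its left limit. By (1.1), $\psi$ is essentially unique on $(\tau_{j-1},\tau_j]\times\mathbf E_0$.

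### 1.2. The Control Problem and Basic Assumptions

Let $\mathbf U$ be a nonempty subset of a Euclidean space. A control is admissible if it is predictable, $\mathbf U$-valued, and $\sup_t\mathbb E|u(t)|^i<\infty$ for all $i$. The coefficients $b,\sigma,g,f,l$ depend on $(t,\omega,\theta,u)$, and $g$ takes values in $\mathcal L^2$. With $B=(b,-f)$, $\Sigma=(\sigma,z)$ and $\Upsilon=(g,c)$, the state equation is
$$dX=B(t,\Theta,u)dt+\Sigma(t,\Theta,u)dW+\int_{\mathbf E}\Upsilon(t,\Theta,u)(e)\widetilde N(de\,dt),\qquad y(T)=h(x(T)). \tag{1.2}$$
Its solution with $x(0)=a$ is denoted by $\Theta^u$. Put
$$J(\Theta,u)=\mathbb E\Big[\int_0^Tl(t,\Theta,u)dt+\phi(x(T))\Big]+\gamma(y(0)).$$

**Problem C.** Minimize $J(\Theta^u,u)$ over admissible $u$.

We assume the following.

**(A0)** For admissible $u$ and $\eta\in L^2(\mathcal F_T;\mathbf R^m)$, the equation with $x(0)=a$ and $y(T)=h(x(T))+\eta$ has a unique solution $\Theta^{u,\eta}\in\mathcal M^2[0,T]$. Moreover $\|\Theta^{u,\eta}-\Theta^u\|\le C\|\eta\|_{L^2}$, with $C$ independent of $u$ and $\eta$.

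**(A1)** The coefficients are jointly measurable and predictable. Each $\psi\in\{b,\sigma,g,f\}$ has a uniformly bounded Gâteaux derivative $\psi_\theta$, and $\theta\mapsto\psi_\theta^*\lambda$ is continuous for each $\lambda$. For admissible $u$, the values of $b,\sigma,g,f,l_\theta$ at $(t,0,u(t))$ are in $L^2(\mu)$, and that of $l$ is in $L^1(\mu)$.

**(A2)** The maps $l(t,\cdot,u),\phi,\gamma,h$ are $C^2$, their first derivatives are uniformly Lipschitz, and $h_x$ is bounded.

Assumption (A0) is hypothesis (H0) of Shi [1] in the form used in [1, (3.18)–(3.19)]. The printed estimate [1, (1.9)] has an evident misprint: the perturbed terminal function is missing from its right side.

Assumptions (A1) and (A2) follow from (H1)–(H3) of [1], with bounds on $g$ measured in $\mathcal L^2$, together with the integrability needed there to define the cost and the adjoint equation. They allow $g$ to depend on the function $c$ or on the value $c(e)$, both of which occur in [1].

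### 1.3. Earlier Work and Contributions

Peng [2] proved the maximum principle for controlled diffusions with nonconvex control domain, and Tang and Li [3] stated an extension to jumps. Yong [4] and Wu [5] treated forward-backward systems by regarding $z$ as a control and applying Ekeland's principle. Shi [1] followed this method for FBSDEJs.

Two later developments bear on Shi's theorem. First, Hu [6] found that a spike in the diffusion coefficient shifts the argument $z$ of the Hamiltonian. Hu, Ji and Xue [7, 8] extended this to fully coupled Brownian systems with scalar $y$. They use a quadratic backward equation, two variational systems, and moment estimates up to order eight.

Second, Song, Tang and Wu [9] pointed out an incorrect moment estimate in [3] and worked with progressive controls instead; see [10] for the coupled case. Ma, Meng and Tang [11] showed that the inequality of [3] itself can fail, and found the correct nonlocal jump term. They treat forward systems with finite intensity by a random field and the Itô–Wentzell formula, assuming invertible jump maps and more than $n/2+6$ derivatives. The inequality of [3] is the forward case of Shi's, so the failure of the jump term is their discovery.

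Our counterexamples have $g=0$ and show independent failures. Our corrected condition combines the shift of [6, 7] with the nonlocal term of [11], in arbitrary dimensions. Its restrictions are given in Theorem 2.2 and Corollary 2.3.

The simplification comes from one observation. In the exact formula for the increment of the cost, an error $O(\varepsilon)$ in the state changes the result by only $o(\varepsilon)$. It therefore suffices to write down one explicit approximate solution. The proof needs no Ekeland principle, second variational equation, Riccati equation or smooth random field, and the perturbed state is estimated only in $L^2$.

Several ingredients are borrowed. The forward parametrization in Steps 1 and 2 is that of [1, 4, 5]. Exact increment formulas are classical; see [11, 12] for stochastic versions. Defining the second-order adjoint process by a conditional expectation follows [13].

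## 2. The Main Results and Some Special Cases

Let $\bar u$ be optimal and $\bar\Theta=\Theta^{\bar u}$. A bar denotes evaluation along $(\bar\Theta,\bar u)$. The Hamiltonian is
$$H(t,\theta,u)=\langle p(t),b\rangle-\langle q(t),f\rangle+\langle k(t),\sigma\rangle+\langle r(t),g\rangle-l,$$
and the adjoint equation [1, (2.10)] is
$$\begin{aligned}
dp&=-\bar H_xdt+k\,dW+\int_{\mathbf E}r\,\widetilde N(de\,dt),& p(T)&=-\bar\phi_x-\bar h_x^\top q(T),\\
dq&=-\bar H_ydt-\bar H_zdW-\int_{\mathbf E}\bar H_c\,\widetilde N(de\,dt),& q(0)&=\bar\gamma_y .
\end{aligned}\tag{2.1}$$
Put $\chi=\phi+\langle q(T),h\rangle$. Theorem 2.1 of [1] asserts that (2.1) is uniquely solvable and that, for each $u\in\mathbf U$,
$$\bar H-H(t,\bar\Theta,u)-\tfrac12\langle P_1\delta\sigma,\delta\sigma\rangle-\tfrac12\int_{\mathbf E}\langle(P_1+K_1)\delta g,\delta g\rangle\pi(de)\ge0 . \tag{2.2}$$
Here $\delta\psi=\psi(t,\bar\Theta,u)-\bar\psi$. The processes $P_1,K_1$ are blocks of the solution of a linear backward equation [1, (2.11)], with source $\bar H_{XX}$ and terminal value $\operatorname{diag}(-\bar\chi_{xx},0)$.

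**Theorem 2.1.** *Under the hypotheses of [1], read as in Section 1.2, inequality (2.2) can fail, even in a scalar linear quadratic problem with $g=0$. There is also a problem satisfying them, with $g=0$ and random coefficients, in which (2.2) fails for every matrix-valued process $P_1$.*

The corrected statement needs three definitions.

**Excess functions.** Set
$$\begin{aligned}
\mathcal E(t,\theta,u)&=\bar H+\langle\bar H_\theta,\theta-\bar\Theta(t)\rangle-H(t,\theta,u),\\
\Psi(x)&=\chi(x)-\bar\chi-\langle\bar\chi_x,x-\bar x(T)\rangle .
\end{aligned}$$

**Jacobi fields.** A Jacobi field $\Theta_1$ on $[t_0,T]$ consists of $d$ columns, each a solution in $\mathcal M^2[t_0,T]$ of
$$dX_1=\bar B_\theta\Theta_1dt+\bar\Sigma_\theta\Theta_1dW+\int_{\mathbf E}\bar\Upsilon_\theta\Theta_1\widetilde N(de\,dt),\qquad y_1(T)=\bar h_xx_1(T). \tag{2.3}$$
Consider the maps $w\mapsto\psi(t,\bar\Theta+\Theta_1w,\bar u)$, for $\psi=b,f,\sigma,g$, and $w\mapsto h(\bar x(T)+x_1(T)w)$. The field is *regular* if these are $C^2$ on $\mathbf R^d$, with second derivatives bounded by $\varpi_\psi(t)$ and $\varpi_h$, where
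$$\mathbb E\Big[\Big(\int_{t_0}^T(\varpi_b+\varpi_f)dt\Big)^2+\int_{t_0}^T(\varpi_\sigma^2+\varpi_g^2)dt+\varpi_h^2\Big]<\infty. \tag{2.4}$$
This is automatic for affine dynamics. For coefficients with bounded second derivatives, $\mathbb E[\int|\Theta_1|^4dt+|x_1(T)|^4]<\infty$ suffices.

For a regular field, the Hessians of $w\mapsto\mathcal E(t,\bar\Theta+\Theta_1w,\bar u)$ and $w\mapsto\Psi(\bar x(T)+x_1(T)w)$ are bounded by constant multiples of
$$|p|\varpi_b+|q|\varpi_f+|k|\varpi_\sigma+|r|\varpi_g+|\Theta_1|^2\quad\text{and}\quad|q(T)|\varpi_h+|x_1(T)|^2. \tag{2.5}$$
Both are integrable, because a square-integrable solution of (2.1) has $\sup_t(|p|+|q|)\in L^2$. Let $G(t)$ and $G_T$ be the two Hessians at $w=0$, and set
$$\Pi(t)=\mathbb E\Big[\int_t^TG(s)ds+G_T\,\Big|\,\mathcal F_t\Big].$$

**Compatible perturbations.** For a predictable $v=(z,c)$ and an admissible $u$, write $\Delta\psi=\psi(t,\bar X,v,u)-\bar\psi$. Fix $\mathbf E_0$ with $\pi(\mathbf E_0)<\infty$. The pair $(v,u)$ is *compatible* with $\Theta_1$ on a predictable set $A\subset(t_0,T]\times\Omega$ if:

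- **(C1)** $\Delta\Sigma=X_1\alpha$ on $A$, for some predictable $\mathbf R^d$-valued $\alpha$.
- **(C2)** $\Delta\Upsilon=0$ on $A\times(\mathbf E\setminus\mathbf E_0)$. For each $j$, equation (1.2) with control $\bar u$ has a solution $\Theta^j\in\mathcal M^2[\tau_j\wedge T,T]$ such that $X^j(\tau_j)=\bar X(\tau_j)+\Delta\Upsilon(\tau_j,e_j)$ on $\{\tau_j\in A\}$.

These conditions say that the extra noise moves $X$ to positions from which the terminal condition can still be met. This is required to first order for Brownian noise, and exactly for jumps. By Section 1.1, a predictable $\rho$ is defined by
$$\rho(\tau_j,e_j)=\mathbb E\Big[\int_{\tau_j}^T\mathcal E(s,\Theta^j,\bar u)ds+\Psi(x^j(T))\,\Big|\,\mathcal F_{\tau_j}\Big]\quad\text{on }\{\tau_j\le T\}. \tag{2.6}$$
By (1.1), it is integrable on each $(\tau_{j-1},\tau_j]\times\mathbf E_0$.

**Theorem 2.2.** *Assume (A0)–(A2), and let $\bar u$ be optimal.*

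*(i) Equation (2.1) has a unique square-integrable adapted solution.*

*(ii) If $(v,u)$ is compatible with a regular Jacobi field on $A$, then a.e. on $A$,*
$$\Lambda(t):=\mathcal E(t,\bar X,v,u)+\tfrac12\langle\Pi\alpha,\alpha\rangle+\int_{\mathbf E_0}\rho(t,e)\pi(de)\ge0. \tag{2.7}$$

The next assumption supplies a compatible $v$ for every $u$.

**(A3)** There are constants $L_0,L_1$ with $L_0L_1<1$ such that:

- **(a)** For $t<T$ and $\xi\in L^2(\mathcal F_t)$, equation (2.3) has a unique solution on $[t,T]$ with $x_1(t)=\xi$. The field $\Theta_1^t$ with $x_1^t(t)=I_n$ is regular, and $D(t):=y_1^t(t)$ satisfies $|D(t)|\le L_0$.
- **(b)** For stopping times $\tau\le T$ and $\xi\in L^2(\mathcal F_\tau)$, equation (1.2) with control $\bar u$ has a unique solution on $[\tau,T]$ with $x(\tau)=\bar x(\tau)+\xi$. The map $Y_\tau:\xi\mapsto y(\tau)-\bar y(\tau)$ is $L_0$-Lipschitz in $L^2$.
- **(c)** The pair $(\sigma,g)$ is $L_1$-Lipschitz in $v$.

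Let $\Pi^t$ be the process $\Pi$ of the field $\Theta_1^t$, and put $\Pi_*(t)=\Pi^t(t)$.

**Corollary 2.3.** *Assume (A0)–(A3), and let $\bar u$ be optimal. Suppose either that $\pi(\mathbf E)<\infty$, and take $\mathbf E_0=\mathbf E$, or that $g$ is independent of $(v,u)$, and take $\mathbf E_0=\emptyset$. Then $D$ and $\Pi_*$ have predictable versions. For every admissible $u$ there is a unique predictable $v\in L^2(\mu)$ with $c=\bar c$ off $\mathbf E_0$ and*
$$z=\bar z+D\Delta\sigma,\qquad(c-\bar c)(\tau_j,e_j)=Y_{\tau_j}\big(\Delta g(\tau_j,e_j)\big)\quad\text{on }\{\tau_j\le T\}. \tag{2.8}$$
*For this $v$,*
$$\mathcal E(t,\bar X,v,u)+\tfrac12\langle\Pi_*\Delta\sigma,\Delta\sigma\rangle+\int_{\mathbf E_0}\rho(t,e)\pi(de)\ge0\quad\text{a.e.} \tag{2.9}$$

In (2.8), $Y_{\tau_j}$ means $Y_{\tau_j\wedge T}$, with argument zero on $\{\tau_j>T\}$. The function $\rho$ is formed from the corresponding solutions in (A3)(b).

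We record three special cases.

**(1) Unchanged noise coefficients.** Take $\Theta_1=0$, $\mathbf E_0=\emptyset$, $v=\bar v$ and $A=\{\delta\sigma=0,\ \delta g=0\}$. Theorem 2.2 gives (2.2) on $A$. In particular, if $\sigma$ and $g$ do not contain the control, both assertions of [1] hold for fully coupled systems and $\sigma$-finite $\pi$, without (A3).

**(2) Partially coupled systems.** Suppose $b,\sigma,g$ depend on $\theta$ only through $x$. Suppose also, as in (H2) of [1], that $b,\sigma,g,f$ are $C^2$ with bounded second derivatives, and that $g_x$ is bounded pointwise in $e$. Then (A0) and (A3) hold automatically, with $L_1=0$.

Indeed, one solves the forward equation first and the backward equation second. The standard $L^2$ estimates give solvability and the Lipschitz bounds. Applied after multiplication by indicators of $\mathcal F_t$-sets, they also give
$$|y_1(t)|^2+\mathbb E\Big[\int_t^T|\Theta_1|^2ds\,\Big|\,\mathcal F_t\Big]\le C|x_1(t)|^2.$$

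It remains to check regularity. The coefficients of the linear equation for $x_1$ are bounded, the jump coefficient in $L^2(\pi)\cap L^4(\pi)$. Hence $\mathbb E\sup|x_1|^4<\infty$ when $x_1$ starts from $I_n$ [14]. We now use the usual energy argument. For $Z_i=\int(|\Theta_1|^2\wedge i)\,dt$, expanding the square and conditioning gives
$$\mathbb EZ_i^2\le2C\,\mathbb E[Z_i\sup|x_1|^2].$$
Thus $\int|\Theta_1|^2dt\in L^2$. Since $\varpi_f\le C|\Theta_1|^2$ and the other four bounds are at most $C\sup|x_1|^2$, (2.4) follows.

**(3) Forward systems.** In case (2), let $f,h,\gamma$ vanish and let $l$ depend on $\theta$ only through $x$. Then $v=\bar v=0$. For $g=0$, (2.9) is Peng's condition [2], with second-order adjoint process $-\Pi_*$. For finite $\pi$, its last term is the nonlocal remainder of [11], obtained here with two derivatives and no invertibility assumption.

## 3. Approximate Solutions and the Proof of the Main Theorem

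**Step 1 (approximate solutions).** Let $\Theta\in\mathcal M^2[0,T]$ have $x(0)=a$. Suppose it satisfies (1.2) with errors $\beta_1,\beta_2,\beta_3,\beta_4$ added to $B,\Sigma,\Upsilon,h$. Define its *defect* by
$$\operatorname{def}(\Theta,u)^2=\mathbb E\Big[\Big(\int_0^T|\beta_1|dt\Big)^2+\int_0^T(|\beta_2|^2+|\beta_3|^2)dt+|\beta_4|^2\Big].$$
Then
$$\|\Theta-\Theta^u\|\le C\operatorname{def}(\Theta,u). \tag{3.1}$$

To see this, solve the differential equation in (1.2) forward, without errors, using the same $X(0)$, $v$ and $u$. By Gronwall's inequality, the result $\Theta'$ is within $C\operatorname{def}(\Theta,u)$ of $\Theta$. Hence $\eta=y'(T)-h(x'(T))$ has norm at most $C\operatorname{def}(\Theta,u)$. Since $\Theta'=\Theta^{u,\eta}$, (A0) gives (3.1).

**Step 2 (existence of the adjoint process).** Given $y_1(0)\in\mathbf R^m$ and a predictable $v_1\in L^2(\mu)$, solve the differential equation in (2.3) forward with $x_1(0)=0$. On the space of these solutions, define
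$$\begin{aligned}
\mathcal A\Theta_1&=y_1(T)-\bar h_xx_1(T),\\
\ell(\Theta_1)&=\mathbb E\Big[\int_0^T\langle\bar l_\theta,\Theta_1\rangle dt+\langle\bar\phi_x,x_1(T)\rangle\Big]+\langle\bar\gamma_y,y_1(0)\rangle .
\end{aligned}$$
By dominated convergence,
$$\operatorname{def}(\bar\Theta+\varepsilon\Theta_1,\bar u)=\varepsilon\|\mathcal A\Theta_1\|_{L^2}+o(\varepsilon).$$
So (3.1) gives $\|\Theta_1\|\le C\|\mathcal A\Theta_1\|_{L^2}$, and $\mathcal A\Theta_1\mapsto\ell(\Theta_1)$ is a well-defined bounded functional. By the Riesz theorem, there is $\lambda\in L^2(\mathcal F_T)$ with $\ell(\Theta_1)=\mathbb E\langle\lambda,\mathcal A\Theta_1\rangle$ for all $\Theta_1$.

Solve the linear backward equation
$$\begin{aligned}
d(p,q)&=-\bar H_Xdt+(k,\tilde k)dW+\int_{\mathbf E}(r,\tilde r)\widetilde N(de\,dt),\\
(p,q)(T)&=(-\bar\phi_x-\bar h_x^\top\lambda,\ \lambda).
\end{aligned}\tag{3.2}$$
Itô's formula for $\langle(p,q),X_1\rangle$ gives
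$$\begin{aligned}
0&=\mathbb E\langle\lambda,\mathcal A\Theta_1\rangle-\ell(\Theta_1)\\
&=\langle q(0)-\bar\gamma_y,y_1(0)\rangle+\mathbb E\int_0^T\big(\langle\tilde k+\bar H_z,z_1\rangle+\langle\tilde r+\bar H_c,c_1\rangle\big)dt .
\end{aligned}$$
Since $y_1(0),z_1,c_1$ are arbitrary, $q(0)=\bar\gamma_y$, $\tilde k=-\bar H_z$ and $\tilde r=-\bar H_c$. This is (2.1).

**Step 3 (the increment of the cost, and uniqueness).** Take any solution of (2.1). Put $\Gamma(y)=\gamma(y)-\bar\gamma-\langle\bar\gamma_y,y-\bar y(0)\rangle$ and
$$\mathcal R(\Theta,u)=\mathbb E\Big[\int_0^T\mathcal E(t,\Theta,u)dt+\Psi(x(T))\Big]+\Gamma(y(0)).$$
For $\Theta=\Theta^{u,\eta}$, Itô's formula gives
$$\mathbb E\langle(p,q),X-\bar X\rangle\Big|_0^T=\mathbb E\int_0^T\big[l(t,\Theta,u)-\bar l-\mathcal E(t,\Theta,u)\big]dt.$$
By the boundary conditions, the left side equals
$$\mathbb E\big[\Psi(x(T))-\phi(x(T))+\bar\phi+\langle q(T),\eta\rangle\big]+\Gamma(y(0))-\gamma(y(0))+\bar\gamma.$$
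Therefore
$$J(\Theta^{u,\eta},u)-J(\bar\Theta,\bar u)=\mathcal R(\Theta^{u,\eta},u)+\mathbb E\langle q(T),\eta\rangle. \tag{3.3}$$

**Lemma 3.1.** *Let $u_\varepsilon$ equal a fixed admissible $u$ on a predictable set whose measure tends to zero, and $\bar u$ elsewhere. If $\Theta_\varepsilon\to\bar\Theta$ in $\mathcal M^2[0,T]$ and $\|\Theta_\varepsilon'-\Theta_\varepsilon\|=O(\varepsilon)$, then*
$$\mathcal R(\Theta'_\varepsilon,u_\varepsilon)-\mathcal R(\Theta_\varepsilon,u_\varepsilon)=o(\varepsilon).$$

*Proof.* Let $\Theta$ be a point of the segment from $\Theta_\varepsilon$ to $\Theta_\varepsilon'$. By (A1) and (A2), $\mathcal E_\theta=\bar H_\theta-H_\theta(t,\Theta,u_\varepsilon)$ tends to zero in measure. It is bounded by
$$C\big(|p|+|q|+|k|+|r|+|\bar\Theta|+|\Theta|+|l_\theta(t,0,u)|+|l_\theta(t,0,\bar u)|\big),$$
which is uniformly square integrable. So it tends to zero in $L^2(\mu)$, however the points are chosen. In the same way, $\Psi_x(x(T))\to0$ in $L^2$ and $\Gamma_y(y(0))\to0$. The mean value formula and the Cauchy–Schwarz inequality finish the proof. ∎

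Apply the lemma to $\Theta_\varepsilon=\bar\Theta$ and $\Theta_\varepsilon'=\Theta^{\bar u,\varepsilon\eta}$, with $u_\varepsilon=\bar u$. By (3.3),
$$\mathbb E\langle q(T),\eta\rangle=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\big[J(\Theta^{\bar u,\varepsilon\eta},\bar u)-J(\bar\Theta,\bar u)\big]$$
for every $\eta$. This determines $q(T)$, and uniqueness for (3.2) determines the rest. Part (i) is proved.

**Step 4 (a stopped spike).** Suppose (2.7) fails. After shrinking $A$, we may assume that $\mu(A)>0$, that $A\subset(\tau_{j-1},\tau_j]$ for one $j$, and that for some constant $K$, on $A$,
$$\Lambda\le-1/K,\qquad |\alpha|,\ |v-\bar v|,\ |\Theta_1|,\ |\Delta B|,\ |\Delta\Upsilon|,\ |(p,q,k,r)|,\ |\mathcal E_\theta(\cdot,\bar X,v,u)|\le K. \tag{3.4}$$
By Lebesgue's differentiation theorem, there are $t\in(t_0,T)$ and $\kappa>0$ with $\mu(A\cap(t,t+\varepsilon])\ge2\kappa\varepsilon$ for small $\varepsilon$.

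Put $R=K/\sqrt\kappa$. Let $\vartheta$ be the first time at which $|\int_t^\cdot\alpha1_AdW|=R\sqrt\varepsilon$, or $t+\varepsilon$ if that is earlier. Define
$$S=A\cap(t,\vartheta],\qquad M(s)=\int_0^s\alpha1_SdW,\qquad F=\{\tau_j\in S\}.$$
Chebyshev's inequality gives $\mathbf P(\vartheta<t+\varepsilon)\le K^2/R^2=\kappa$. Together with (1.1), this yields
$$\kappa\varepsilon\le\mu(S)\le\varepsilon,\qquad|M|\le R\sqrt\varepsilon,\qquad\mathbf P(F)\le\pi(\mathbf E_0)\varepsilon. \tag{3.5}$$

Let $u_\varepsilon=u$ on $S$ and $u_\varepsilon=\bar u$ elsewhere. This control is admissible. With $\Theta_1M=0$ before $t$, put
$$\Theta^\circ=\bar\Theta+\Theta_1M+(0,v-\bar v)1_S .$$
Let $\Theta_\varepsilon$ follow $\Theta^\circ$, except that on $F$ it switches to $\Theta^j$ at time $\tau_j$. The $X$-component switches for $s\ge\tau_j$, and the $v$-component for $s>\tau_j$. The predictable set $S'=\{(s,\omega):\omega\in F,\ s>\tau_j\}$ is disjoint from $S$. Since $\Theta^j$ does not depend on $\varepsilon$, (3.4) and (3.5) give $\Theta_\varepsilon\to\bar\Theta$.

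**Step 5 (the defect is $O(\varepsilon)$).** On $S'$ the differential equation holds exactly, and on $F$ so does the terminal condition.

Off $S\cup S'$, the errors are the first-order Taylor remainders of the coefficients in the direction $\Theta_1M$. Off $F$, the same is true of the terminal error. These errors are at most $R^2\varepsilon\varpi_\psi$ and $R^2\varepsilon\varpi_h$, so by (2.4) they contribute $O(\varepsilon)$ to the defect.

On $S$, the product rule and (C1) give
$$dX_\varepsilon=d\bar X+(dX_1)M+\Delta\Sigma\,dW+\bar\Sigma_\theta\Theta_1\alpha\,ds+\int_{\mathbf E_0}\big[\Delta\Upsilon-(X_1+\bar\Upsilon_\theta\Theta_1)M\big]N(de\,ds).$$
The last term is the switch, by (C2): $\tau_j$ is the only jump with mark in $\mathbf E_0$ that $S$ can contain.

Compensate this term, and use (3.4), (3.5) and $\pi(\mathbf E_0)<\infty$. On $S$, the drift, diffusion and jump coefficients of $X_\varepsilon$ are then
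$$\bar B+O(1),\qquad\bar\Sigma+\Delta\Sigma+O(\sqrt\varepsilon),\qquad\bar\Upsilon+\Delta\Upsilon+O(\sqrt\varepsilon),$$
with deterministic constants. By Lipschitz continuity, $B,\Sigma,\Upsilon$ at $(\Theta^\circ,u)$ have these same forms. Since $S\subset(t,t+\varepsilon]$, its contribution to the defect is also $O(\varepsilon)$.

Thus (3.1) gives $\|\Theta^{u_\varepsilon}-\Theta_\varepsilon\|=O(\varepsilon)$. By optimality, (3.3) and Lemma 3.1,
$$0\le\mathcal R(\Theta^{u_\varepsilon},u_\varepsilon)=\mathcal R(\Theta_\varepsilon,u_\varepsilon)+o(\varepsilon). \tag{3.6}$$

**Step 6 (the variational inequality).** Since $y_\varepsilon(0)=\bar y(0)$, the term $\Gamma$ in $\mathcal R(\Theta_\varepsilon,u_\varepsilon)$ vanishes. The rest has three parts.

*On the spike.* By (3.4), on $S$ the map $\mathcal E(s,\cdot,u)$ is uniformly Lipschitz in the unit ball about $(\bar X,v)$. So $S$ contributes
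$$\int_S\mathcal E(s,\bar X,v,u)\,d\mu+O(\varepsilon^{3/2}).$$

*After the switch.* Since $F\in\mathcal F_{\tau_j}$, (2.6) and (1.1) show that $S'$ and the terminal term on $F$ contribute exactly
$$\mathbb E[1_F\,\rho(\tau_j,e_j)]=\int_S\int_{\mathbf E_0}\rho\,\pi(de)\,d\mu.$$

*Elsewhere.* The integrand is $\mathcal E(s,\bar\Theta+\Theta_1M,\bar u)$, and the terminal term is $\Psi(\bar x(T)+x_1(T)M(T))$. As functions of $M$, both vanish at zero together with their gradients. We have $|M|^2\le R^2\varepsilon$ and the integrable bounds (2.5). By dominated convergence, we may replace both by their quadratic Taylor terms, with total error $o(\varepsilon)$. For the same reason, sets of vanishing measure may be added to or removed from the domain of integration.

Now $M$ is zero before $t$ and constant after $t+\varepsilon$. Hence this part equals
$$\begin{aligned}
\tfrac12\mathbb E\langle\Pi(t+\varepsilon)M(T),M(T)\rangle+o(\varepsilon)
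&=\tfrac12\mathbb E\langle\Pi(t)M(T),M(T)\rangle+o(\varepsilon)\\
&=\tfrac12\int_S\langle\Pi(t)\alpha,\alpha\rangle d\mu+o(\varepsilon)\\
&=\tfrac12\int_S\langle\Pi(s)\alpha,\alpha\rangle d\mu+o(\varepsilon).
\end{aligned}$$
The middle equality is the conditional Itô isometry. The other two use the $L^1$ right-continuity of $\Pi$ and the bounds on $M$ and $\alpha$.

Adding the three parts in (3.6), we obtain
$$0\le\int_S\Lambda\,d\mu+o(\varepsilon)\le-\kappa\varepsilon/K+o(\varepsilon).$$
This contradiction proves Theorem 2.2. ∎

**Proof of Corollary 2.3.** Put $A_s=\{(t,\omega):t>s,\ \det x_1^s(t-)\ne0\}$. By right-continuity, the complement of $A_s$ in $(s,s+\varepsilon]\times\Omega$ has measure $o(\varepsilon)$. Choose countably many $s$ whose sets $A_s$ have a union of maximal measure. The complement of this union meets every $A_s$ in a null set. It therefore has right density zero at every time, and is null by Lebesgue's theorem.

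For $s<t$, uniqueness in (A3)(a) gives $\Theta_1^s=\Theta_1^tx_1^s(t)$ on $[t,T]$. To apply it, first multiply both sides by $1_{\{|x_1^s(t)|\le i\}}$. Consequently,
$$y_1^s(t)=D(t)x_1^s(t),\qquad\Pi^s(t)=x_1^s(t)^\top\Pi_*(t)x_1^s(t). \tag{3.7}$$
Solving for $D$ and $\Pi_*$ on the chosen sets $A_s$ gives their predictable versions.

By Section 1.1, the right sides of (2.8) define a map of the predictable processes $v\in L^2(\mu)$ into themselves. By (A3), and (1.1) summed over $j$, its Lipschitz constant is at most $L_0L_1<1$. So it has a unique fixed point.

On $A_s$, this fixed point satisfies (C1) for $\Theta_1^s$, with $\alpha=(x_1^s)^{-1}\Delta\sigma$. It satisfies (C2) by (A3)(b). Theorem 2.2 and (3.7) give (2.9) on each chosen $A_s$, and hence a.e. ∎

## 4. A Linear Quadratic Example and a Nonlinear Example

The two examples prove Theorem 2.1. In each, $g=0$ and the equations can be solved one after another. The standard $L^2$ estimates therefore give (A0), as well as [1, (1.8)] and [1, (1.9)] with its misprint corrected. Hypotheses (H1)–(H3) of [1] hold by inspection.

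**Example 4.1.** Let $n=m=1$, and let $\mathbf U=\{0,1\}$ or $[-1,1]$. Take
$$a=b=f=g=\phi=\gamma=0,\qquad\sigma=u,\qquad h(x)=x,\qquad l=z^2-\tfrac12u^2.$$
For every control, $x=y=\int u\,dW$, $z=u$ and $c=0$. Thus
$$J(\Theta^u,u)=\tfrac12\,\mathbb E\int_0^Tu^2dt,$$
and $\bar u=0$ is optimal.

Along it $\bar H_\theta=0$, so (2.1) forces $(p,q,k,r)=0$. Also $\bar H_{XX}=0$ and $\chi=0$, so $P_1=K_1=0$. Inequality (2.2) becomes $-\tfrac12u^2\ge0$, which is false for $u=1$.

In Corollary 2.3 we have $D=1$ and $\Pi_*=0$, so $z=u$. Then (2.9) reads $\tfrac12u^2\ge0$, and its left side is exactly the integrand of the cost.

**Remark 4.2.** The proof in [1] loses a term. The multiplier $\Phi_T^{\delta,\varepsilon}$ in [1, (3.48)] differs from its limit by a quantity of order $\sqrt\varepsilon$. It is paired with the change in $y(T)-h(x(T))$, which has the same order. The product has order $\varepsilon$, but is dropped in passing from (3.70) to (3.73) there.

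**Example 4.3.** Let $T=3$, $n=3$, $m=1$ and $\mathbf U=[-1,1]$. Let $\vartheta$ be the first time after $1$ at which $|\int_1^t(s-1)^{-2/5}dW|=1$, or $2$ if that is earlier. The integral is a Brownian motion run for a finite time, so $\mathbf P(\vartheta=2)>0$. Put
$$\zeta(t)=(t-1)^{-2/5}1_{(1,\vartheta]}(t),\qquad\Xi=\int_1^2\zeta\,dW,$$
so that $|\Xi|\le1$. With $x(0)=0$ and $y(3)=0$, consider
$$\begin{aligned}
dx^{(1)}&=1_{[0,1]}\,u\,dW,\qquad dx^{(2)}=1_{(1,2]}\sin^2(z/2)\,dW,\qquad dx^{(3)}=1_{(2,3]}\,\Xi\,x^{(2)}dt,\\
-dy&=1_{(2,3]}\,\Xi\,x^{(1)}dt-z\,dW-\int_{\mathbf E}c\,\widetilde N(de\,dt),
\end{aligned}$$
and, for a constant $\kappa>0$ chosen below,
$$J=\mathbb E\Big[x^{(1)}(3)^2+x^{(3)}(3)-\kappa\int_0^1|u|^{3/2}dt\Big].$$

Write $\xi=\int_0^1u\,dW$. For $t\le2$ we have $y(t)=\mathbb E[\Xi\xi|\mathcal F_t]$, so $z=\xi\zeta$. Since $\zeta$ is independent of $\mathcal F_1$, the Itô isometry gives
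$$\mathbb Ex^{(3)}(3)=\mathbb E[\Xi\,x^{(2)}(2)]=\mathbb EV(\xi),\qquad V(w):=\mathbb E\int_1^2\zeta\sin^2(w\zeta/2)\,dt\ge0.$$

For $0<|w|\le1$, restrict the integral to $\{\vartheta=2\}$ and to $(|w|/2)^{5/2}\le t-1\le|w|^{5/2}$. There $1\le|w|\zeta\le2$, so
$$V(w)\ge\mathbf P(\vartheta=2)\sin^2(1/2)\cdot\tfrac53(1-2^{-3/2})|w|^{3/2}.$$
Hence $w^2+V(w)\ge\kappa_1|w|^{3/2}$ for all real $w$, with some $\kappa_1>0$. The Doob, Burkholder–Davis–Gundy and Jensen inequalities give, with some $\kappa_2>0$,
$$\mathbb E|\xi|^{3/2}\ge\kappa_2\,\mathbb E\Big(\int_0^1u^2dt\Big)^{3/4}\ge\kappa_2\,\mathbb E\int_0^1|u|^{3/2}dt .$$
Take $\kappa=\kappa_1\kappa_2$. Then $J\ge0$, and $\bar u=0$ is optimal.

For $t\le1$, the Hamiltonian is $k^{(1)}(t)u+\kappa|u|^{3/2}$. Suppose (2.2) held for some process $P_1$, with upper left entry $P$. Adding the inequalities for $u=\pm1/i$ would give
$$-2\kappa\,i^{-3/2}-P(t)\,i^{-2}\ge0\quad\text{for all }i\ge1,$$
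which is impossible. The Hamiltonian does not depend on $\theta$ for $t\le1$, so shifting $z$ does not help either. This completes the proof of Theorem 2.1. ∎

This example satisfies all of (A3) except regularity, with $L_0=1$ and $L_1=1/2$. For $t<1$, the first column of $\Theta_1^t$ has $z_1=\zeta$, and $\mathbb E\int\zeta^4dt=\infty$. So regularity cannot be dropped from Corollary 2.3.

## 5. Concluding Remarks

Of the two assertions of Theorem 2.1 in [1], unique solvability of the adjoint equation is true under the original hypotheses, and the maximum condition is false. The maximum condition remains true wherever the change of control leaves $\sigma$ and $g$ unchanged. Beyond that case, Example 4.3 shows that a condition of Peng's quadratic type needs an additional hypothesis.

Two limitations remain. We do not treat perturbations of the jump coefficient on a set of infinite $\pi$-measure. For fully coupled systems outside (A3), Theorem 2.2 applies to every perturbation compatible with a regular Jacobi field, but we do not claim that every control gives such a perturbation.

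## References

[1] J. Shi, "Necessary conditions for optimal control of forward-backward stochastic systems with random jumps," *International Journal of Stochastic Analysis*, vol. 2012, Article ID 258674, 2012.

[2] S. Peng, "A general stochastic maximum principle for optimal control problems," *SIAM Journal on Control and Optimization*, vol. 28, pp. 966–979, 1990.

[3] S. Tang and X. Li, "Necessary conditions for optimal control of stochastic systems with random jumps," *SIAM Journal on Control and Optimization*, vol. 32, pp. 1447–1475, 1994.

[4] J. Yong, "Optimality variational principle for controlled forward-backward stochastic differential equations with mixed initial-terminal conditions," *SIAM Journal on Control and Optimization*, vol. 48, pp. 4119–4156, 2010.

[5] Z. Wu, "A general maximum principle for optimal control of forward-backward stochastic systems," *Automatica*, vol. 49, pp. 1473–1480, 2013.

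[6] M. Hu, "Stochastic global maximum principle for optimization with recursive utilities," *Probability, Uncertainty and Quantitative Risk*, vol. 2, 2017; preprint version arXiv:1507.03567.

[7] M. Hu, S. Ji, and X. Xue, "A global stochastic maximum principle for fully coupled forward-backward stochastic systems," *SIAM Journal on Control and Optimization*, vol. 56, 2018; arXiv:1803.02109.

[8] M. Hu, S. Ji, and X. Xue, "A note on the global stochastic maximum principle for fully coupled forward-backward stochastic systems," arXiv:1812.10469, 2018.

[9] Y. Song, S. Tang, and Z. Wu, "The maximum principle for progressive optimal stochastic control problems with random jumps," *SIAM Journal on Control and Optimization*, vol. 58, 2020; arXiv:1904.00636.

[10] B. Wang, Y. Si, and J. Shi, "A general maximum principle for progressive optimal control of fully coupled forward-backward stochastic systems with jumps," arXiv:2407.04201, 2024.

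[11] X. Ma, Q. Meng, and S. Tang, "New general maximum principles for optimal control of stochastic differential equations with random jumps — a random field approach," arXiv:2612.33013, 2026.

[12] L. Mou and J. Yong, "A variational formula for stochastic controls and some applications," *Pure and Applied Mathematics Quarterly*, vol. 3, pp. 539–567, 2007.

[13] M. Fuhrman, Y. Hu, and G. Tessitore, "Stochastic maximum principle for optimal control of SPDEs," *Applied Mathematics and Optimization*, vol. 68, pp. 181–217, 2013.

[14] H. Kunita, "Stochastic differential equations based on Lévy processes and stochastic flows of diffeomorphisms," in *Real and Stochastic Analysis*, Birkhäuser, Boston, 2004.
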